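# Spectrum of the Hessian and Exact Rate of the Policy Gradient Method with Control Dependent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal policy gradient method converges linearly for sufficiently convex stochastic control problems with linear dynamics and control in the diffusion. We ask what its true rate is. For linear quadratic problems we answer this through the spectrum of the Hessian on the space of adapted controls. With $m$ controls, the essential spectrum consists of at most $m$ intervals. Under a nondegeneracy condition, in any dimension, the spectral measure has a square root edge, and the error after $k$ steps is of exact order $k^{-3/2}\rho^{2k}$, with $\rho$ determined by a Riccati equation. At the threshold of convexity the order is $k^{-1/2}$. For nondegenerate scalar problems the spectrum is purely absolutely continuous, and no method that combines past gradients beats the Chebyshev rate. We also obtain sharp contraction conditions for nonlinear costs. Examples, one of which is the chordal Loewner equation, show that the exponent $3/2$ can change when our assumptions fail.

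## 1 Introduction

Every step of a policy gradient method for a stochastic control problem requires the solution of a backward equation, so the number of steps largely decides its cost. Convergence theorems bound this number from above. They leave open whether the bound is attained on a given problem, and whether a different use of the same gradients could be much faster.

Reisinger et al. (2023) prove linear convergence of the proximal policy gradient method (PPGM) when the diffusion is uncontrolled. With control in the diffusion, there are convergence results for successive approximations (Kerimkulov et al., 2021), for Gaussian policies in linear quadratic (LQ) problems (Giegrich et al., 2024) and, under smallness conditions, for an entropy regularised proximal scheme (Yu et al., 2026).

Davey and Zheng (2025) treat linear dynamics with general costs and convex constraints. They express the gradient through the control-to-state operators and their adjoints. From this they show that the update contracts on square integrable controls if the running or terminal cost is $\mu$-strongly convex with $\mu$ large. In their singular case the noise supplies the convexity, through a lower bound on the map from control to terminal state.

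These operators enter their analysis only through norm bounds. We ask for the spectrum of the Hessian built from them, and for the convergence rate that it dictates. In a deterministic LQ problem the Hessian is a compact perturbation of the control weight. Control in the diffusion destroys this compactness. We show that the result is nevertheless highly structured.

1. The essential spectrum has at most $m$ components, where $m$ is the dimension of the control. It contains both ends of the spectrum (Theorem 2.1).
2. Under a nondegeneracy condition the error has exact order $k^{-3/2}\rho^{2k}$, with the same exponent in every dimension. At the threshold of convexity the value stays finite, optimal controls fail to exist for almost every initial state, and the error has order $k^{-1/2}$ (Theorem 2.2).
3. A nondegenerate scalar problem has purely absolutely continuous spectrum. Each such strongly convex problem is asymptotically a worst case for first order methods (Theorem 2.3).
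4. For nonlinear costs, the requirement that $\mu$ be large can be replaced by a condition on a Riccati equation. For a class of singular problems this condition is also necessary for contraction (Theorem 2.4).

The main difficulty is that the Riccati equation degenerates at the edge of the spectrum. Its solution stays bounded, but the matrix that it inverts becomes singular, possibly in several directions at once. We compare the derivatives of the solution in time and in the spectral parameter by means of an almost conserved energy. This avoids any classification of the singularity.

The closest earlier work is that of Sun et al. (2016). They prove that uniform convexity is equivalent to strongly regular solvability of the Riccati equation, which locates the two ends of the spectrum. Our results concern what lies between them. Peng (2000) and Jing and Wang (2021) study eigenvalues of stochastic Hamiltonian systems. In their scalar results a relation between the coefficients cancels the denominator of the Riccati equation, and a sequence of eigenvalues is obtained from blow-up times. Here the zeros of that denominator produce continuous spectrum.

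Two ideas come from other areas. That a square root spectral edge gives a factor $k^{-3/2}$ is familiar from gradient descent on large random least squares problems (Paquette et al., 2023); our task is to prove that a control problem has such an edge. The measures in our scalar examples occur in monotone probability (Muraki, 1997, 2001), whose relation to Loewner chains is developed by Schleißinger (2017) and Jekel (2020). We are not aware of an earlier connection between that theory and stochastic control.

Section 2 states the problem and the results. Section 3 gives explicit examples and Section 4 concludes. The theorems are proved in the Appendix.

### 1.1 Notation

Let $W$ be a one dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. Let $\mathcal H^2$ be the space of progressively measurable $\mathbb R^m$-valued processes with $\|u\|^2:=\mathbb E\int_0^T|u_s|^2ds<\infty$. Spaces and operators are complexified when needed. We use $\top$ for the transpose without conjugation, $*$ for the adjoint, and $\succeq,\succ$ for the order on symmetric matrices. A scalar added to a matrix or operator stands for that multiple of the identity.

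We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of the variables under consideration, and $a\asymp b$ if $a\lesssim b\lesssim a$. Standard estimates for linear forward and backward stochastic differential equations (SDEs and BSDEs) are used freely; see Zhang (2017).

## 2 Problem Formulation and Main Results

For $x\in\mathbb R^n$ and $u\in\mathcal H^2$, the state and the cost are
$$dX_s=(A_sX_s+B_su_s)\,ds+(C_sX_s+D_su_s)\,dW_s,\qquad X_0=x,\tag{1}$$
$$J(x,u)=\frac12\mathbb E\left[\int_0^T\big(X_s^\top Q_sX_s+2u_s^\top S_sX_s+u_s^\top R_su_s\big)ds+X_T^\top GX_T\right].\tag{2}$$
The coefficients are deterministic and continuous. The matrices $Q,R,G$ are symmetric, with no sign condition. Set $V(x):=\inf_uJ(x,u)$.

Let $Lu$ be the solution of (1) with $x=0$, and let $L_Tu$ be its terminal value. By Sun et al. (2016, Proposition 3.1),
$$J(x,u)=\tfrac12\langle\mathcal Mu,u\rangle+\langle\mathcal Nx,u\rangle+\tfrac12x^\top\Pi x,\qquad \mathcal M=R+SL+L^*S^\top+L^*QL+L_T^*GL_T,\tag{3}$$
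with a linear map $\mathcal N:\mathbb R^n\to\mathcal H^2$ and a symmetric matrix $\Pi$. The Hessian $\mathcal M$ is bounded and self-adjoint. If $(Y,Z)$ solves the adjoint BSDE
$$dY=-(A^\top Y+C^\top Z+QX+S^\top u)\,ds+Z\,dW,\qquad Y_T=GX_T,\tag{4}$$
then Itô's formula gives
$$\nabla_uJ=\mathcal Mu+\mathcal Nx=B^\top Y+D^\top Z+SX+Ru,\qquad \nabla_xJ=\Pi x+\mathcal N^*u=Y_0.\tag{5}$$

For a nonempty closed convex set $U\subset\mathbb R^m$, the PPGM with step $\tau>0$ is
$$u^{k+1}=\operatorname{prox}_U\big(u^k-\tau\nabla_uJ(x,u^k)\big),\tag{6}$$
where $\operatorname{prox}_U$ is the pointwise projection onto $U$. This is the recursion for control processes analysed by Davey and Zheng (2025, equation (9)). Their feedback recursion evaluates each new policy along a new state process. It generally produces a different sequence and is not considered here. Until Theorem 2.4 we take $U=\mathbb R^m$ and $u^0=0$.

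Let $\lambda_-$ and $\lambda_+$ be the least and greatest points of the spectrum of $\mathcal M$, and let $\mathsf E$ be its spectral resolution. Define the matrix valued *spectral measure* and the error by
$$\nu(d\lambda):=\mathcal N^*\mathsf E(d\lambda)\mathcal N,\qquad \Delta_k:=\sup_{|x|=1}\big(J(x,u^k)-V(x)\big).$$
If $\lambda_-<0$ then $V=-\infty$. If $\lambda_->0$, the optimal control is $u^*=-\mathcal M^{-1}\mathcal Nx$ and $u^*-u^k=(1-\tau\mathcal M)^ku^*$. Hence
$$J(x,u^k)-V(x)=\frac12\int\frac{(1-\tau\lambda)^{2k}}{\lambda}\,x^\top\nu(d\lambda)x.\tag{7}$$

To find $\nu$, we shift the control weight in the Riccati equation by a complex number $z$:
$$\begin{gathered}\dot P+PA+A^\top P+C^\top PC+Q-\Lambda^\top K^{-1}\Lambda=0,\qquad P_T=G,\\ K:=R-z+D^\top PD,\qquad \Lambda:=B^\top P+D^\top PC+S.\end{gathered}\tag{8}$$
A *regular solution* is a $\mathcal C^1$ solution with $P^\top=P$ and $K_t$ invertible at every time. We write $P^z,K^z,\Lambda^z$ to show the dependence on $z$.

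**Theorem 2.1.**

1. *The essential spectrum of $\mathcal M$ is a union of at most $m$ compact intervals, possibly single points, each containing an eigenvalue of $R_T+D_T^\top GD_T$. It contains $\lambda_-$ and $\lambda_+$. In particular, if $m=1$ the spectrum is $[\lambda_-,\lambda_+]$.*
2. *For $z\in\mathbb C\setminus[\lambda_-,\lambda_+]$, equation (8) has a unique regular solution on $[0,T]$, and*
$$P^z_0=\Pi-\int\frac{\nu(d\lambda)}{\lambda-z}.\tag{9}$$
3. *For real $z$, a regular solution on $[0,T]$ with $K\succ0$ exists if and only if $z<\lambda_-$. One with $K\prec0$ exists if and only if $z>\lambda_+$.*

Part 3 is the theorem of Sun et al. (2016) mentioned above, applied to $\pm(J-\frac z2\|u\|^2)$. We include it because it shows how to compute $\lambda_\pm$.

By (7), the rate depends on the behaviour of $\nu$ near $\lambda_-$. We determine it under the following condition.

**Assumption 1.** *The coefficients are $\mathcal C^1$ on $[0,T]$, and one of the following holds.*

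1. *For every $t$, the matrix $D_t$ has rank $n$, and*
$$y^\top(B_t+C_tD_t)e+e^\top S_tD_te\ne0\tag{10}$$
*for all $e\in\mathbb R^m\setminus\{0\}$ and $y\in\mathbb R^n$ with $D_t^\top y=(\lambda_--R_t)e$.*
2. *There is $c_0>0$ such that, for all $z\in[\lambda_--c_0,\lambda_-)$, all $t$ and all unit vectors $e\in\mathbb R^m$,*
$$|P^z_t|\le1/c_0,\qquad |K_t^ze|+|e^\top\Lambda_t^zD_te|\ge c_0.$$

**Remark 1.** We show in the Appendix that case 1 implies case 2. Case 1 can often be checked without knowing $\lambda_-$. Suppose that $m=n$, $D_t$ is invertible, $S=0$, $Q\succeq0$, $G\succ0$, and $R=r$ is a scalar of either sign. Then (1) is a linear BSDE for $(X,CX+Du)$, so $\|u\|^2\lesssim\mathbb E|L_Tu|^2$ and $\lambda_->r$. Condition (10) therefore says exactly that the symmetric part of $D_t^{-1}(B_t+C_tD_t)$ is definite. For $n=1$ this is $B_t+C_tD_t\ne0$.

Our main result is the following.

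**Theorem 2.2.** *Let Assumption 1 hold. Then*
$$\operatorname{tr}\nu([\lambda_-,\lambda_-+\varepsilon])\asymp\varepsilon^{3/2}\qquad\text{as }\varepsilon\downarrow0.\tag{11}$$
*If $\lambda_-\ge0$ and $0<\tau<2/(\lambda_-+\lambda_+)$, the following hold as $k\to\infty$, with $\rho:=1-\tau\lambda_-$.*

1. *If $\lambda_->0$, then*
$$\Delta_k\asymp\sup_{|x|=1}\|u^k-u^*\|^2\asymp k^{-3/2}\rho^{2k}.$$
2. *If $\lambda_-=0$, then $V$ is finite and*
$$\Delta_k\asymp k^{-1/2},\qquad \sup_{|x|=1}\|u^k\|^2\asymp k^{1/2}.$$
*The initial states that admit an optimal control form a proper linear subspace.*

For scalar problems we can also describe the interior of the spectrum. A *first order method* is any sequence with $u^0=0$ and $u^k\in\operatorname{span}\{\nabla_uJ(x,u^j):j<k\}$. This allows line searches and momentum.

**Theorem 2.3.** *Let $m=n=1$, let the coefficients be $\mathcal C^1$, and let $D$ vanish nowhere. Suppose that*
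$$\gamma_t(\lambda):=(\lambda-R_t)\frac{B_t+C_tD_t}{D_t}+S_tD_t$$
*has no zero on $[0,T]\times[\lambda_-,\lambda_+]$. Then $\mathcal M$ has purely absolutely continuous spectrum $[\lambda_-,\lambda_+]$, and $\nu$ has a bounded density that is positive almost everywhere on this interval.*

*If also $\lambda_->0$ and $x\ne0$, every first order method satisfies*
$$\liminf_{k\to\infty}\big(J(x,u^k)-V(x)\big)^{1/(2k)}\ge\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.\tag{12}$$
*For the conjugate gradient method the limit exists and equality holds.*

**Remark 2.** The right side of (12) is the classical worst case rate, usually exhibited by a specially constructed function (Nesterov, 2004). Here it is the best possible rate for each individual problem. This includes every scalar problem in Remark 1 with $r\ge0$, $\mathcal C^1$ coefficients and $B+CD$ nowhere zero.

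The situation is different when $m=n=1$, $D=0$ and $R$ is constant. Let $\mathcal E$ be the stochastic exponential of $\int C\,dW$. The iterates then stay in the space of deterministic multiples $\varphi_t\mathcal E_t$, on which (1) and (4) are ordinary differential equations and $\mathcal M-R$ is compact. If $\lambda_->0$, conjugate gradients therefore converge superlinearly (Winther, 1980).

We finally return to general $U$ and to costs
$$J(x,u)=\mathbb E\left[\int_0^Tf_s(X_s,u_s)\,ds+g(X_T)\right].$$
We assume that $f$ is measurable, that $f_t$ and $g$ have Lipschitz gradients uniformly in $t$, and that $f_t(0,0)$ and $\nabla f_t(0,0)$ are bounded. Let $(\underline f,\underline g)$ and $(\overline f,\overline g)$ be quadratic costs as in (2) such that $f_t-\underline f_t$, $\overline f_t-f_t$, $g-\underline g$ and $\overline g-g$ are convex. Write $\underline\lambda$ for $\lambda_-$ of the first quadratic problem and $\overline\lambda$ for $\lambda_+$ of the second.

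**Theorem 2.4.** *The update (6) is Lipschitz on $\mathcal H^2$ with constant $\max\{|1-\tau\underline\lambda|,|1-\tau\overline\lambda|\}$. Thus, if $\underline\lambda>0$ and $\tau<2/\overline\lambda$, the PPGM converges linearly to the constrained optimal control from any $u^0$.*

*Suppose in addition that $m=n$, $U=\mathbb R^m$, every $D_t$ is invertible, $f$ depends only on $u$, and $f,g\in\mathcal C^2$. Suppose that $\underline f=\frac12u^\top\underline Ru$ and $\underline g=\frac12x^\top\underline Gx$, where $\underline R$ and $\underline G$ lie in the closures of the ranges of $\nabla^2f$ and $\nabla^2g$. Then the update is a contraction for some $\tau>0$ if and only if $\underline\lambda>0$.*

## 3 Examples

Throughout this section, the step size in statements about $\Delta_k$ is as in Theorem 2.2.

### 3.1 Sharp Constants in the Singular Case

Let $m=n=1$, $D=1$, $2A+C^2=0$, $Q=S=R=0$ and $G=1$, so that $\mathcal M=L_T^*L_T$. Put $\beta:=B+C$ and suppose $\ell:=\int_0^T\beta_t^2dt>0$. Equation (8) reads $\dot P=\beta^2P^2/(P-z)$. For real $z>0$ it integrates to
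$$\log P_t+\frac z{P_t}=z-\int_t^T\beta_s^2\,ds.$$
The function $p\mapsto\log p+z/p$ is strictly monotone on each side of its minimum $1+\log z$, attained at $p=z$. So a regular solution exists exactly when $z-\ell>1+\log z$. By Theorem 2.1, the best constants in
$$\lambda_-\|u\|^2\le\mathbb E|L_Tu|^2\le\lambda_+\|u\|^2$$
are the two roots of
$$\lambda-1-\log\lambda=\ell.\tag{13}$$
These are also the ends of the continuous part of the monotone Poisson law (Muraki, 2001).

Keep these dynamics and take $f(u)=-\cos u$ and $g(x)=\frac\mu2x^2$ with $\mu>0$. By Theorem 2.4, the unconstrained update contracts for some step if and only if $\mu>1/\lambda_-$. For $\beta=T=1$ the threshold is approximately $6.31$. For these dynamics the singular assumption of Davey and Zheng (2025) requires $|\beta|<1$ and a short horizon, whereas (13) applies to all $\beta$ and $T$.

### 3.2 The Loewner Equation

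Let $m=n=1$, $dX=u\,dW$, $Q=G=0$ and $S=\sqrt2$, with any continuous $R$. In terms of $w_t:=z-P_t^z$, equation (8) becomes
$$\dot w_t=\frac{2}{w_t-R_t},\qquad w_T=z.$$
This is the chordal Loewner equation, and the control weight is its driving function. Thus $z\mapsto z-P_0^z$ is the normalised conformal map from the upper half plane onto the complement of the Loewner hull at time $T$.

Fix $a\in(0,1)$ and take
$$R_t=r+\frac{2(2a-1)}{\sqrt{a(1-a)}}\sqrt t.$$
The hull is then a straight segment (Kager et al., 2004), and
$$z-P_0^z=r+(z-\lambda_-)^a(z-\lambda_+)^{1-a},\qquad \lambda_-=r-2\sqrt{\frac{T(1-a)}a},\quad\lambda_+=r+2\sqrt{\frac{Ta}{1-a}}.$$
Stieltjes inversion in (9) gives
$$\nu(d\lambda)=\frac{\sin\pi a}{\pi}(\lambda-\lambda_-)^a(\lambda_+-\lambda)^{1-a}\,d\lambda\qquad\text{on }[\lambda_-,\lambda_+].$$
These two numbers are the ends of the spectrum, since they lie in the support of $\nu$ and real trajectories ending outside the interval never meet $R_t$.

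If $\lambda_->0$, formula (7) yields $\Delta_k\asymp k^{-1-a}\rho^{2k}$. The exponent records the angle at which the segment leaves the real axis, and constant $R$ gives the right angle $a=1/2$. Hence $\mathcal C^1$ regularity in Theorem 2.2 cannot be weakened to Hölder continuity of order $1/2$.

### 3.3 A Degenerate Problem with Constant Coefficients

Let $m=n=2$, $dX=u\,dW$, $Q=G=0$, $R=r>\sqrt T$ and
$$S=\begin{pmatrix}0&\sqrt{1-a}\\ \sqrt a&0\end{pmatrix},\qquad 0<a<\tfrac12.$$
Condition (10) fails only on the coordinate axes. Equation (8) becomes $\dot K=S^\top K^{-1}S$, with solution
$$K_t=(r-z)\operatorname{diag}(\omega_t^a,\omega_t^{1-a}),\qquad \omega_t=1-\frac{T-t}{(r-z)^2}.$$
Hence $\lambda_\pm=r\pm\sqrt T$. By (9), $\operatorname{tr}\nu$ has a density comparable to $(\lambda-\lambda_-)^a$ near $\lambda_-$, so $\Delta_k\asymp k^{-1-a}\rho^{2k}$. The nondegeneracy condition therefore cannot be dropped, even when $D$ and $S$ are constant and invertible.

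## 4 Conclusion

For LQ problems with control in the diffusion, the Riccati equation with a complex parameter determines the error of the policy gradient method at every step. Its degeneration at the bottom of the spectrum gives the order $k^{-3/2}\rho^{2k}$ under Assumption 1. In the scalar case it also fixes the best rate available to any first order method.

The exact asymptotics are proved for unconstrained LQ problems started from the zero control. We have not shown that case 2 of Assumption 1 holds for generic data when $n\ge2$, and we have established absolute continuity only for $m=n=1$. For nonlinear costs the Hessian has random coefficients, and its spectral edge remains to be understood.

## A Proofs

For $t<T$, let $\mathcal H^2_t$ be the space of square integrable controls on $[t,T]$ adapted to the augmented filtration of $(W_s-W_t)_{s\ge t}$. Define $\mathcal M_t,\mathcal N_t,\Pi_t$ as in (3) for the problem started at time $t$. Their norms are bounded uniformly in $t$, and (5) holds for them with $Y_t$ in place of $Y_0$.

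Let $\Sigma_t$ be the essential spectrum of $\mathcal M_t$, and let $\lambda_\pm(t)$ be the ends of its spectrum. Let $\Sigma_T$ be the set of eigenvalues of $R_T+D_T^\top GD_T$, with extremes $\lambda_\pm(T)$.

**Lemma A.1.** *The functions $\lambda_\pm(t)$ are continuous on $[0,T]$, and $t\mapsto\Sigma_t$ is continuous in the Hausdorff metric. Moreover $\Sigma_t\subset\Sigma_0$ and $\lambda_-\le\lambda_-(t)\le\lambda_+(t)\le\lambda_+$.*

*Proof.* Put $h=T-t$. For $r\in[0,1]$ set $\tilde W_r=h^{-1/2}(W_{t+hr}-W_t)$ and $\tilde u_r=h^{1/2}u_{t+hr}$. This makes $\mathcal M_t$ unitarily equivalent to the Hessian of a problem on $[0,1]$, on a fixed Wiener space, with terminal weight $G$ and coefficients
$$\big(hA,\ h^{1/2}B,\ h^{1/2}C,\ D,\ hQ,\ h^{1/2}S,\ R\big)_{t+hr}.$$
These depend continuously on $t\in[0,T]$ in the supremum norm, so the rescaled Hessian is continuous in operator norm. At $t=T$ it is multiplication by $R_T+D_T^\top GD_T$, by the Itô isometry. For self-adjoint operators, both the spectrum and the essential spectrum move in the Hausdorff metric by at most the norm of a perturbation. This proves continuity.

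Extension by zero embeds $\mathcal H^2_t$ isometrically in $\mathcal H^2$ and preserves the quadratic form. This gives the inequalities.

Let $t<T$ and $\lambda\in\Sigma_t$. Choose unit vectors $v^j\in\mathcal H^2_t$ converging weakly to zero with $(\mathcal M_t-\lambda)v^j\to0$, and extend them by zero. On $[t,T]$ we have $\mathcal Mv^j=\mathcal M_tv^j$. The adjoint value $Y^j_t=\mathcal N_t^*v^j$ is deterministic and tends to zero. On $[0,t]$ the state and control vanish, so $Z^j=0$ and $\dot Y^j=-A^\top Y^j$. Thus $\mathcal Mv^j=B^\top Y^j\to0$ there. Weyl's criterion gives $\lambda\in\Sigma_0$. The case $t=T$ follows by continuity. ∎

The change of variables in the next lemma is the usual decoupling of the optimality system (Yong and Zhou, 1999), applied with a complex parameter.

**Lemma A.2.** *Let $t<T$, suppose (8) has a regular solution on $[t,T]$, and set $\Theta:=-K^{-1}\Lambda$. For $h\in\mathcal H^2_t$ and $x\in\mathbb C^n$, the equation $(\mathcal M_t-z)u+\mathcal N_tx=h$ has the unique solution $u=\Theta X+v$, where*
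$$v=K^{-1}(h-B^\top\eta-D^\top\zeta),\qquad d\eta=-(A^\top\eta+C^\top\zeta+\Lambda^\top v)\,ds+\zeta\,dW,\quad\eta_T=0.\tag{14}$$
*The norm of $(\mathcal M_t-z)^{-1}$ is bounded in terms of the coefficients, $\sup|P|$ and $\sup|K^{-1}|$. Furthermore,*
$$P_t=\Pi_t-\mathcal N_t^*(\mathcal M_t-z)^{-1}\mathcal N_t,\qquad |K_t^{-1}|\le\|(\mathcal M_t-z)^{-1}\|.\tag{15}$$

*Proof.* For any control $u$, put
$$\eta=Y-PX,\qquad\zeta=Z-P(CX+Du),\qquad v=u-\Theta X.$$
By (1), (4) and (8), we have $\eta_T=0$, and the drift of $\eta$ is
$$-(A^\top\eta+C^\top\zeta+\Lambda^\top K^{-1}\Lambda X+\Lambda^\top u).$$
So $(\eta,\zeta)$ is the unique solution of the BSDE in (14) for this $v$. By (5),
$$(\mathcal M_t-z)u+\mathcal N_tx=B^\top\eta+D^\top\zeta+Kv.$$
The stated equation is therefore equivalent to (14). After substituting for $v$, this is a linear BSDE with bounded coefficients, and it has a unique solution. The state then solves a linear SDE with bounded coefficients. Existence, uniqueness and the resolvent bound follow.

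If $h=0$ then $\eta=0$. Hence $P_tx=Y_t=\Pi_tx+\mathcal N_t^*u$, which is the identity in (15).

For the inequality, take $x=0$ and $h=\delta^{-1/2}e\,\mathbf 1_{[t,t+\delta]}$, where $e\in\mathbb C^m$ is a unit vector. Then $\|h\|=1$, $\zeta=0$, $\sup|\eta|=O(\delta^{1/2})$ and $\sup_s\mathbb E|X_s|^2=O(1)$. It follows that
$$\|(u-K^{-1}h)\mathbf 1_{[t,t+\delta]}\|=O(\delta^{1/2}).$$
Since $\|K^{-1}h\|\to|K_t^{-1}e|$ as $\delta\downarrow0$, and $\|u\|\le\|(\mathcal M_t-z)^{-1}\|$, the inequality follows. ∎

**Proof of Theorem 2.1.** *Part 1.* Let $F$ be a nonempty subset of $\Sigma_0$ that is relatively open and closed. It lies at positive distance from $\Sigma_0\setminus F$. By Lemma A.1, the set $\{t:\Sigma_t\cap F\ne\emptyset\}$ is open and closed in $[0,T]$. It contains $0$, so it contains $T$.

Since $\Sigma_T$ has at most $m$ points, a partition of $\Sigma_0$ into such sets has at most $m$ members. The members of a partition of maximal size are compact and connected, and each meets $\Sigma_T$.

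Next fix $t\in(0,T)$ and a unit vector $u\in\mathcal H^2_t$. For $\xi\in L^2(\mathcal F_t)$, independence shows that $v=\xi u\mathbf 1_{[t,T]}$ satisfies
$$\langle\mathcal Mv,v\rangle=\langle\mathcal M_tu,u\rangle\|v\|^2.$$
These $v$ form an infinite dimensional subspace. By the min-max principle, $\min\Sigma_0\le\langle\mathcal M_tu,u\rangle\le\max\Sigma_0$. Thus $\min\Sigma_0\le\lambda_-(t)$ and $\lambda_+(t)\le\max\Sigma_0$. Letting $t\downarrow0$ gives $\lambda_\pm\in\Sigma_0$.

*Part 2.* Since $z\notin\Sigma_T$, the matrix $K_T$ is invertible, and there is a unique regular solution near $T$. By Lemma A.1,
$$\|(\mathcal M_t-z)^{-1}\|\le1/\operatorname{dist}(z,[\lambda_-,\lambda_+]).$$
So (15) bounds $P$ and $K^{-1}$ on the maximal interval of existence, which must be $[0,T]$. Formula (9) is (15) at $t=0$.

*Part 3.* If $z<\lambda_-$, then $K_T\succ0$. As $K$ is real, continuous and invertible, it stays positive definite. Conversely, a regular solution with $K\succ0$ gives $z<\lambda_-(T)$, and Lemma A.2 gives $z\ne\lambda_-(t)$ for all $t<T$. By continuity, $z<\lambda_-$. Changing the sign of the cost gives the statement for $\lambda_+$. ∎

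**Lemma A.3.** *Case 1 of Assumption 1 implies case 2.*

*Proof.* Let $z\in[\lambda_--1,\lambda_-)$. By (15), $P^z_t\preceq\Pi_t$ for $t<T$. Since $K^z_t\succ0$, we also have $D_t^\top P^z_tD_t\succeq z-R_t$. As $D_t$ has a continuous right inverse, $P^z_t$ is bounded uniformly in $z$ and $t$.

If case 2 fails, there are $z_j\to\lambda_-$, times $t_j$ and unit vectors $e_j$ along which both $Ke_j$ and $e_j^\top\Lambda De_j$ tend to zero. Pass to a subsequence with $t_j\to t$, $e_j\to e$ and $P^{z_j}_{t_j}\to\bar P$. With $y:=\bar PD_te$, the two limits read
$$D_t^\top y=(\lambda_--R_t)e,\qquad y^\top(B_t+C_tD_t)e+e^\top S_tD_te=0.$$
This contradicts (10). ∎

**Proof of Theorem 2.2.** By Lemma A.3 we may assume case 2. Take $z=\lambda_--\varepsilon$ with $0<\varepsilon\le c_0$. Then $P$, $K$ and $\Lambda$ are bounded. In Steps 1–3 all constants are independent of $\varepsilon$, $t$ and $x$.

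Let $\kappa_t>0$ be the least eigenvalue of $K_t$, and let $e$ be a corresponding unit eigenvector. The Cauchy–Schwarz inequality and case 2 give
$$e^\top D^\top\Lambda^\top K^{-1}\Lambda De\ \ge\ \frac{(e^\top\Lambda De)^2}{\kappa}\ \ge\ \frac{c_0^2}{2\kappa}-\kappa.\tag{16}$$

We use the following fact twice. Along a $\mathcal C^1$ path of symmetric matrices $K$, the least eigenvalue $\kappa$ is locally Lipschitz, and wherever it is differentiable its derivative is $e^\top K'e$. Indeed, with $e$ held fixed, $e^\top Ke-\kappa$ has a minimum at that point.

*Step 1: the degeneration occurs at time zero.* By (8), $\dot K=D^\top\Lambda^\top K^{-1}\Lambda D+O(1)$. Hence (16) gives a constant $c_1>0$ such that
$$\dot\kappa_t\ge\frac{c_0^2}{2\kappa_t}-c_1\qquad\text{for almost every }t.$$
Since $\kappa$ is bounded, and increases whenever it is below $c_0^2/(2c_1)$, we obtain
$$\int_0^T\frac{dt}{\kappa_t}\lesssim1,\qquad \kappa_t\ge\min\Big\{\kappa_0,\frac{c_0^2}{2c_1}\Big\}.\tag{17}$$
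It follows that $\kappa_0\to0$ as $\varepsilon\downarrow0$. Otherwise $\sup_t|K_t^{-1}|$ would be bounded along a sequence $\varepsilon\downarrow0$. Lemma A.2 would then bound $\|(\mathcal M-z)^{-1}\|$, which equals $1/\varepsilon$.

*Step 2: an almost conserved energy.* Define
$$\Xi_\varepsilon:=\int\frac{\nu(d\lambda)}{(\lambda-\lambda_-+\varepsilon)^2}.$$
We claim that, for $x\in\mathbb R^n$,
$$|x|^2+x^\top\Xi_\varepsilon x\ \asymp\ |x|^2+x^\top\Lambda_0^\top K_0^{-1}\Lambda_0x.\tag{18}$$
By Lemma A.2, $u:=-(\mathcal M-z)^{-1}\mathcal Nx$ equals $\Theta X$. Also $\|u\|^2=x^\top\Xi_\varepsilon x$. Set
$$w_t:=|x|^2+\int_0^t\mathbb E|u_s|^2ds,\qquad\chi_t:=\mathbb E[u_t^\top K_tu_t].$$
Then $\mathbb E|X_t|^2\lesssim w_t$ by (1), and (18) says that $w_T\asymp|x|^2+\chi_0$.

Write (8) as $-\dot P_t=F(t,P_t,\Theta_t)$, where
$$\begin{aligned}F(t,P,\Theta):={}&P(A+B\Theta)+(A+B\Theta)^\top P+(C+D\Theta)^\top P(C+D\Theta)\\&+Q+\Theta^\top S+S^\top\Theta+\Theta^\top(R-z)\Theta.\end{aligned}$$
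The derivative of $F$ in $\Theta$ vanishes at $\Theta=-K^{-1}\Lambda$. As the coefficients are $\mathcal C^1$, we may differentiate to get
$$-\ddot P=\dot P(A+B\Theta)+(A+B\Theta)^\top\dot P+(C+D\Theta)^\top\dot P(C+D\Theta)+\partial_tF.$$
By Itô's formula,
$$\frac d{dt}\mathbb E[X^\top\dot PX]=-\mathbb E[X^\top(\partial_tF)X].$$
The expression $X^\top(\partial_tF)X$ is a quadratic form in $(X,\Theta X)=(X,u)$ with bounded coefficients. Moreover, (8) gives $X^\top\dot PX=u^\top Ku+O(|X|^2)$. Therefore
$$|\chi_t-\chi_0|\lesssim w_t.$$

On the one hand, $\dot w_t\le\chi_t/\kappa_t\lesssim(\chi_0+w_t)/\kappa_t$. Gronwall's inequality and (17) give $w_T\lesssim|x|^2+\chi_0$. On the other hand, $K$ is bounded, so $\chi_0\lesssim\chi_t+w_t\lesssim\dot w_t+w_T$. Integrating over $[0,T]$ gives $\chi_0\lesssim w_T$. This proves (18).

*Step 3: dependence on the spectral parameter.* By (9), $\partial_\varepsilon K_0=1+D_0^\top\Xi_\varepsilon D_0$. Let $e$ be a unit eigenvector for $\kappa_0$. Applying (18) with $x=D_0e$, and then (16), we find
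$$1+e^\top D_0^\top\Xi_\varepsilon D_0e\ \asymp\ 1+e^\top D_0^\top\Lambda_0^\top K_0^{-1}\Lambda_0D_0e\ \asymp\ \frac1{\kappa_0}.$$
Thus $\partial_\varepsilon(\kappa_0^2)\asymp1$ almost everywhere. By Step 1, $\kappa_0\asymp\sqrt\varepsilon$. The last display bounds $\operatorname{tr}\Xi_\varepsilon$ from below and (18) bounds it from above, so
$$\operatorname{tr}\Xi_\varepsilon\asymp\varepsilon^{-1/2}\qquad\text{as }\varepsilon\downarrow0.\tag{19}$$

*Step 4: the edge of the measure.* Let $\Psi(y):=\operatorname{tr}\nu([\lambda_-,\lambda_-+y])$. This function is bounded and satisfies $\Psi(\varepsilon)\le4\varepsilon^2\operatorname{tr}\Xi_\varepsilon$. Hence $\Psi(y)\le c_2y^{3/2}$ for some $c_2$ and all $y\ge0$. Integration by parts gives
$$\int_{(\varepsilon,\infty)}y^{-2}\,d\Psi(y)\le4c_2\varepsilon^{-1/2}.$$
By (19) there is $c_3>0$ such that, for small $\varepsilon$ and every $\theta\in(0,1)$,
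$$c_3(\theta\varepsilon)^{-1/2}\le\operatorname{tr}\Xi_{\theta\varepsilon}\le\frac{\Psi(\varepsilon)}{(\theta\varepsilon)^2}+4c_2\varepsilon^{-1/2}.$$
Fixing $\theta$ with $c_3\theta^{-1/2}\ge8c_2$ gives $\Psi(\varepsilon)\gtrsim\varepsilon^{3/2}$. This proves (11), and in particular $\lambda_-<\lambda_+$.

*Step 5: the rates.* Under the condition on $\tau$, the convex function $|1-\tau\lambda|$ equals $\rho>0$ at $\lambda_-$ and is strictly smaller at $\lambda_+$. So for some $c>0$,
$$|1-\tau\lambda|\le\rho e^{-c(\lambda-\lambda_-)}\qquad\text{on }[\lambda_-,\lambda_+].$$
For large $k$ we also have $(1-\tau\lambda)^{2k}\gtrsim\rho^{2k}$ on $[\lambda_-,\lambda_-+1/k]$. Using Step 4, with integration by parts for the upper bound, we obtain
$$\int\frac{(1-\tau\lambda)^{2k}}{(\lambda-\lambda_-)^j}\operatorname{tr}\nu(d\lambda)\asymp k^{j-3/2}\rho^{2k},\qquad j=0,1.\tag{20}$$
The norm and trace of a positive semidefinite $n\times n$ matrix are comparable. If $\lambda_->0$, part 1 now follows from (7), from (20) with $j=0$, and from $J(x,u)-V(x)\asymp\|u-u^*\|^2$.

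Let $\lambda_-=0$. By (11), $\int\lambda^{-1}\operatorname{tr}\nu(d\lambda)<\infty$. Hence $\mathcal Nx=\mathcal M^{1/2}\psi$ for some $\psi$ orthogonal to $\ker\mathcal M$, and
$$J(x,u)=\tfrac12\|\mathcal M^{1/2}u+\psi\|^2+\tfrac12\big(x^\top\Pi x-\|\psi\|^2\big).$$
Along the iteration, $\mathcal M^{1/2}u^k+\psi=(1-\tau\mathcal M)^k\psi\to0$. So $V$ is finite and (7) remains valid. Then (20) with $j=1$ gives $\Delta_k\asymp k^{-1/2}$.

Next,
$$\|u^k\|^2=\int\Big(\frac{1-(1-\tau\lambda)^k}{\lambda}\Big)^2x^\top\nu(d\lambda)x\asymp x^\top\Xi_{1/k}x,$$
because $1-(1-\tau\lambda)^k\asymp\min\{1,k\lambda\}$ on the spectrum. The growth of $u^k$ follows from (19).

Finally, an optimal control exists exactly when $\mathcal Nx$ lies in the range of $\mathcal M$. This is a linear condition on $x$. If it held for every $x$, then $\Xi_\varepsilon$ would be bounded, contrary to (19). ∎

**Proof of Theorem 2.3.** Take $z=\lambda+i\varepsilon$ with $\lambda\in[\lambda_-,\lambda_+]$ and $\varepsilon>0$ small. Put $\beta=B+CD$. In Steps 1 and 2 the constants are independent of $z$.

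*Step 1: bounds up to the real axis.* We have $P=(K+z-R)/D^2$ and $D\Lambda=\gamma(z)+\beta K/D$. Equation (8) therefore gives
$$\frac d{dt}K_t^2=2\gamma_t(z)^2+O\big(|K_t|+|K_t|^2\big).$$
By Gronwall's inequality, $K$ is bounded. Hence $P$ and $\Lambda$ are bounded, and $K^2$ is uniformly Lipschitz in $t$. Since $\gamma_t(\lambda)$ is real and bounded away from zero, there is $c>0$ such that
$$\frac d{dt}\operatorname{Re}(K_t^2)\ge c\qquad\text{whenever }|K_t|\le c.\tag{21}$$

Split $[0,T]$ into a fixed number of intervals, so short that on each either $|K|\ge c/2$ throughout or $|K|\le c$ throughout. On an interval of the second kind, (21) gives $|K_t|^2\ge c|t-t_0|$, where $t_0$ minimises $|\operatorname{Re}(K^2)|$ on that interval. Consequently
$$\int_0^T\frac{dt}{|K_t|}\lesssim1.\tag{22}$$

*Step 2: absolute continuity.* Let $\varphi,\theta$ be bounded real deterministic functions. Let $d\mathcal E=\theta\mathcal E\,dW$ with $\mathcal E_0=1$, and set $h_t=\varphi_t\mathcal E_t$. Such processes span a dense subspace of $\mathcal H^2$. Indeed, they are the orthogonal projections of the processes $\varphi_t\mathcal E_T$, whose span is dense in $L^2([0,T]\times\Omega)$.

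Let $u=(\mathcal M-z)^{-1}h$. The solution of (14) is $\eta=p\mathcal E$, $\zeta=\theta p\mathcal E$, $v=q\mathcal E$, where
$$q=K^{-1}\big(\varphi-(B+D\theta)p\big),\qquad-\dot p=(A+C\theta)p+\Lambda q,\qquad p_T=0.$$
The moments $a_t=\mathbb E[X_t\mathcal E_t]$ and $b_t=\mathbb E[u_t\mathcal E_t]$ satisfy
$$b=\Theta a+q\,\mathbb E[\mathcal E^2],\qquad\dot a=(A+C\theta)a+(B+D\theta)b,\qquad a_0=0.$$
By (22) and Gronwall's inequality, $\sup|p|$ and $\int|q|$ are bounded, and then so are $\sup|a|$ and $\int|b|$. Hence $\langle(\mathcal M-z)^{-1}h,h\rangle=\int\varphi b\,dt$ is bounded uniformly in $z$. It follows that
$$\langle\mathsf E([\lambda-\varepsilon,\lambda+\varepsilon])h,h\rangle\le2\varepsilon\,|\langle(\mathcal M-z)^{-1}h,h\rangle|\lesssim\varepsilon.$$
So $h$ lies in the absolutely continuous subspace of $\mathcal M$. This subspace is closed, and is therefore the whole space. The same inequality with $h=\mathcal N1$, together with (9) and the bound on $P_0^z$, shows that $\nu$ has a bounded density.

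*Step 3: positivity of the density.* Fix $\lambda\in(\lambda_-,\lambda_+)$. By Lemma A.1 there is $t_1\in(0,T)$ with $\lambda\in(\lambda_-(t_1),\lambda_+(t_1))$. By Theorem 2.1 applied on $[t_1,T]$, $\lambda$ belongs to the spectrum of $\mathcal M_{t_1}$. The resolvent of $\mathcal M_{t_1}$ at $z$ thus has norm $1/\varepsilon$. By Lemma A.2, there are times $t_\varepsilon\in[t_1,T]$ with $K_{t_\varepsilon}\to0$ as $\varepsilon\downarrow0$.

Since $K^2$ is uniformly Lipschitz, we can fix $\delta\in(0,t_1)$ such that $|K|\le c$ on $[t_\varepsilon-\delta,t_\varepsilon]$ for all small $\varepsilon$. At $s_\varepsilon:=t_\varepsilon-\delta$, inequality (21) then gives
$$(\operatorname{Im}K_{s_\varepsilon})^2\ge-\operatorname{Re}(K_{s_\varepsilon}^2)\ge c\delta/2.$$
Let $y:=-\operatorname{Im}P$, which is nonnegative by (15). Since $-\operatorname{Im}K=\varepsilon+D^2y$, the values $y_{s_\varepsilon}$ stay bounded away from zero.

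As $\Lambda=-K\Theta$, we have $-\Lambda^2/K=2\Lambda\operatorname{Re}\Theta+K|\Theta|^2$. Taking imaginary parts in (8),
$$-\dot y=\big(2A+C^2+2\beta\operatorname{Re}\Theta+D^2|\Theta|^2\big)y+\varepsilon|\Theta|^2\ge\Big(2A+C^2-\frac{\beta^2}{D^2}\Big)y.$$
Thus $y_0\gtrsim y_{s_\varepsilon}$, and $\liminf_{\varepsilon\downarrow0}y_0>0$. By (9), $y_0/\pi$ is the Poisson integral of $\nu$, which converges to the density at almost every $\lambda$. This proves positivity.

*Step 4: first order methods.* By induction, a first order method satisfies $u^*-u^k=p_k(\mathcal M)u^*$ for a polynomial $p_k$ of degree at most $k$ with $p_k(0)=1$. Hence
$$J(x,u^k)-V(x)=\frac{x^2}2\int p_k(\lambda)^2\,\frac{\nu(d\lambda)}\lambda.$$
Let $q_*$ be the right side of (12). By Chebyshev's theorem, the least value of $\max_{[\lambda_-,\lambda_+]}|p_k|$ among such polynomials is $2q_*^k/(1+q_*^{2k})$.

We use the Erdős–Turán criterion in the following form (Stahl and Totik, 1992, Sections 3.2 and 4.1). If a finite measure $\sigma$ on a compact interval has an almost everywhere positive density, then every sequence of nonzero polynomials with $\deg p_k\le k$ satisfies
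$$\limsup_{k\to\infty}\big(\|p_k\|_\infty/\|p_k\|_{L^2(\sigma)}\big)^{1/k}\le1.$$
By Step 3 this applies to $\sigma=\lambda^{-1}\nu$, and (12) follows. The conjugate gradient method minimises the error over all these polynomials, so Chebyshev's bound gives the matching upper limit. ∎

**Proof of Theorem 2.4.** The state is affine in $u$. Hence $J$ minus the lower quadratic cost is convex in $u$, as is the upper quadratic cost minus $J$. It follows that $J-\frac12\underline\lambda\|u\|^2$ and $\frac12\overline\lambda\|u\|^2-J$ are convex.

Let $c$ be the stated constant and $\Phi:=\frac12\|u\|^2-\tau J$. Both functions $\frac c2\|u\|^2\pm\Phi$ are convex. The gradient of $\Phi+\frac c2\|u\|^2$ is therefore cocoercive (Nesterov, 2004, Theorem 2.1.5). With $d=u-u'$ and $b=\nabla\Phi(u)-\nabla\Phi(u')$, this reads
$$\|b+cd\|^2\le2c\langle b+cd,d\rangle,$$
that is, $\|b\|\le c\|d\|$. Since $\operatorname{prox}_U$ is nonexpansive, the Lipschitz bound follows. If $\underline\lambda>0$ and $\tau<2/\overline\lambda$, then $c<1$. The unique fixed point is the constrained minimiser because $J$ is convex.

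For the converse, suppose that the update is a contraction under the additional hypotheses. Then $\nabla_uJ$ is strongly monotone. So there is $\alpha>0$ such that, for all $u,v\in\mathcal H^2$,
$$\mathbb E\left[\int_0^Tv_s^\top\nabla^2f(u_s)v_s\,ds+(L_Tv)^\top\nabla^2g(X_T^u)L_Tv\right]\ge\alpha\|v\|^2.\tag{23}$$

Fix $a,b\in\mathbb R^n$ and a small $\delta>0$. We construct a control equal to $a$ on $[0,T-\delta]$ with $\mathbb P(X_T=b)\ge1-\delta$. In terms of $\zeta=CX+Du$, equation (1) is the linear BSDE
$$dX=\big((A-BD^{-1}C)X+BD^{-1}\zeta\big)ds+\zeta\,dW.$$
Thus $\xi\in L^2(\mathcal F_T)$ can be reached from $X_{T-\delta}$ exactly when $X_{T-\delta}=\mathbb E[\Gamma_T\xi\mid\mathcal F_{T-\delta}]$, where
$$d\Gamma=-\Gamma\big((A-BD^{-1}C)\,ds+BD^{-1}dW\big),\qquad\Gamma_{T-\delta}=1.$$
For small $\delta$, choose an event $E\subset\{|\Gamma_T-1|\le1/2\}$ of probability $\delta$, determined by the Brownian increments after $T-\delta$. Then $\mathbb E[\Gamma_T\mathbf 1_E]$ is invertible, and
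$$\xi:=b+\mathbf 1_E\,\mathbb E[\Gamma_T\mathbf 1_E]^{-1}\big(X_{T-\delta}-\mathbb E[\Gamma_T]b\big)$$
can be reached, as required.

Insert this control in (23), keep $v$ fixed and let $\delta\downarrow0$. The Hessians of $f$ and $g$ are bounded, so dominated convergence gives (23) with the constant matrices $\nabla^2f(a)$ and $\nabla^2g(b)$. Letting these tend to $\underline R$ and $\underline G$ yields $\underline\lambda\ge\alpha>0$. ∎
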